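# A Short Regret Analysis for Corruption-Tolerant Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit bandit optimization of a function of bounded RKHS norm when the observations are both noisy and adversarially corrupted. Bogunovic, Krause and Scarlett (2020) bounded the cumulative regret of their Fast-Slow GP-UCB algorithm for an unknown corruption level. We give a short, self-contained proof of this theorem, with the algorithm, parameters and assumptions unchanged. The original analysis tracks how long each suboptimal point survives. We instead show, in two lines, that every surviving point has regret at most nine times the confidence half-width at the point that a robust instance *would* query. These widths can be summed directly. The resulting bound is slightly stronger and has explicit constants. The same argument recovers the theorems for a known and a known-or-zero corruption level.

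## 1 Introduction

Gaussian process (GP) methods optimize an unknown function in a Reproducing Kernel Hilbert Space (RKHS) by maintaining confidence bounds on its values [2, 3]. An adversary who alters a few observations can invalidate these bounds and steer the search away from the maximizer. Bogunovic, Krause and Scarlett [1] addressed this with Fast-Slow GP-UCB. The algorithm randomizes between several GP instances, and the rarely drawn ones, which see little corruption, restrict what the others may query. Their main result [1, Thm. 10] is that, without knowing the corruption level $C$, it attains

$$
R_T=\mathcal O\Big((1+C)\ln\tfrac T\delta\,\Big(\big(B+B_0\ln\tfrac{\log T}{\delta}+\sqrt{\ln\tfrac{\log T}{\delta}}\,\big)\sqrt{\gamma_TT}+\gamma_T\sqrt T\Big)\Big) \tag{1}
$$

with probability at least $1-\delta$ (the notation is defined in Section 2).

The difficulty is to bound the regret of the non-robust instances. The proof in [1] first finds a time by which every $\Delta$-suboptimal point is eliminated, using an averaging argument and a case analysis of confidence intervals. It then inverts this time as a function of $\Delta$, bounds all waiting times between robust rounds, and sums the regret along a worst-case schedule.

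In this paper, we show that none of these steps is needed. Let $z_t$ be the point that a robust instance would query in round $t$, and let $w_t$ be its confidence half-width. Our proof rests on two observations:

- Every point that the instance has not eliminated has regret at most $9w_t(z_t)$, whether or not $z_t$ is queried (Lemma 4).
- The point $z_t$ is queried with a fixed probability $p$. Hence the usual bound on the sum of squared widths at queried points extends to all the $z_t$, at the cost of a factor of about $1/p$ (Lemma 5).

The elementary calculation behind the second observation also bounds the corruption that the instance sees, so the Freedman-type inequality used in [1] is not needed either. We use no lemma of [1]. Beyond linear algebra, our only tools are the inequalities of Markov and Ville.

**Related work on GP optimization.** Lemmas 1 and 2 below are known, and we prove them only to be self-contained. The first is the information gain bound of Srinivas et al. [2]. The second combines the confidence bound of Abbasi-Yadkori [4] with the enlargement for corruptions from [1]. Our proof of it is a form of the Gaussian mixture argument (see also [3, 5]). For known $C$, a phased elimination algorithm was later shown to have regret additive in $C$ [6].

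**Related work on corrupted bandits.** The use of randomly drawn layers, and the fact that rare layers see little corruption, are due to Lykouris, Mirrokni and Paes Leme [7]. Better dependence on $C$ has since been obtained with other algorithms, for finitely many arms [8] and for linear rewards [9, 10]. In particular, the weighted regression method of He et al. [10] handles an unknown $C\le\sqrt T$ without layers. These results do not bound the regret of Fast-Slow GP-UCB, and we know of no later analysis of that algorithm.

Each of our two observations has a precedent:

- Degenne et al. [11, Sec. 1.1] compare the widths of two arms by combining an inflated UCB rule with the overlap of their intervals, in order to bound a stopping time. This is the first step of Lemma 4. We turn it into a regret bound for all surviving points of an arbitrary domain.
- Zhao, Zhou and Gu [12] charge part of the regret of non-robust levels to the action that a robust level would take. Their algorithm is a different one, for linear contextual bandits, and its bound is quadratic in $C$.

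Our contribution is to show that these ideas replace the elimination analysis of [1] entirely.

**Outline.** Section 2 describes the problem. We then treat known corruption (Section 3), known-or-zero corruption (Section 4) and unknown corruption (Section 5). Complete proofs are in the supplementary material, where Appendices A, C, D and F make up the proof of (1).

## 2 Problem Statement

Let $k$ be a nonzero kernel on a compact set $D\subset\mathbb R^d$ with $k(x,x)\le1$. The unknown function $f:D\to[-B_0,B_0]$ lies in the RKHS $\mathcal H_k$, satisfies $\|f\|_k\le B$, and has a maximizer $x^*$. Each round $t=1,\dots,T$, where $T\ge3$, proceeds as follows:

- The adversary chooses $c_t:D\to[-B_0,B_0]$, knowing $f$, the past, and the distribution of the player's next query.
- The player makes a random draw, independent of the past and of $c_t$, and queries a point $x_t$.
- The player observes $\tilde y_t=f(x_t)+\epsilon_t+c_t(x_t)$, where $\epsilon_t\sim\mathcal N(0,\sigma^2)$ is independent of everything before it.

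We write $\mathcal F_t$ for the $\sigma$-field generated by $c_t$ and the first $t-1$ rounds. The corruption level $C$ constrains the adversary by $\sum_{t}\sup_x|c_t(x)|\le C$. The cumulative regret is

$$
R_T=\sum_{t=1}^T r(x_t),\qquad r(x)=f(x^*)-f(x).
$$

As in [1], acquisition functions are assumed to be maximized exactly, with a fixed tie-breaking rule. The $\mathcal O(\cdot)$ notation suppresses $\sigma$ and numerical constants, including those inside logarithms.

### 2.1 Instances and confidence bounds

An *instance* is a GP model that stores some of the samples. Whether it stores round $t$ is decided before $\epsilon_t$ is drawn. Suppose that it holds $n_t$ samples at the start of round $t$, with kernel matrix $K_t$ and observations $\tilde{\boldsymbol y}_t$. Let $\boldsymbol k_t(x)$ be the vector of kernel values between $x$ and the stored inputs. With regularization $\lambda=1$, as in [1], the posterior is

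$$
\mu_t(x)=\boldsymbol k_t(x)^\top(I+K_t)^{-1}\tilde{\boldsymbol y}_t,\qquad
\sigma_t(x)^2=k(x,x)-\boldsymbol k_t(x)^\top(I+K_t)^{-1}\boldsymbol k_t(x).
$$

The maximum information gain $\gamma_n$ is the supremum of $\frac12\ln\det(I+K)$ over kernel matrices $K$ of $n$ points, with $\gamma_0=0$.

Each algorithm fixes a confidence parameter $\eta\in(0,1)$ and gives each of its instances a *tolerance* $\tau\ge0$. The instance uses

$$
w_t=\Big(B+\sigma\sqrt{2\big(\gamma_{n_t}+\ln(1/\eta)\big)}+\tau\Big)\sigma_t,\qquad
\mathrm{ucb}_t=\mu_t+w_t,\qquad \mathrm{lcb}_t=\mu_t-w_t, \tag{2}
$$

together with the intersected bounds $\overline{\mathrm{ucb}}_t=\min_{s\le t}\mathrm{ucb}_s$ and $\overline{\mathrm{lcb}}_t=\max_{s\le t}\mathrm{lcb}_s$. Superscripts indicate the instance when there are several.

An instance is *valid* if $|\mu_t-f|\le w_t$ on $D$ for all $t\le T$. In that case $\overline{\mathrm{lcb}}_t\le f\le\overline{\mathrm{ucb}}_t$ as well. Finally, we set

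$$
\beta(\tau)=B+\sigma\sqrt{2\big(\gamma_T+\ln(1/\eta)\big)}+\tau,\qquad \tau_0=3+B_0\ln(1/\eta),
$$

so that $w_t\le\beta(\tau)\sigma_t$.

**Lemma 1.** *Every instance satisfies $\sigma_t(x)^2\le k(x,x)\le4\gamma_T$ for all $t$ and $x$, and*

$$
\sum_{t\text{ stored}}\sigma_t(x_t)^2\le4\gamma_T,\qquad \sum_{t\text{ stored}}w_t(x_t)\le2\beta(\tau)\sqrt{T\gamma_T}.
$$

## 3 Known Corruption Setting

The tolerance in (2) is the amount of corruption that an instance can absorb.

**Lemma 2.** *For any instance with tolerance $\tau$, the following holds with probability at least $1-\eta$: if $\sum_{t\text{ stored}}|c_t(x_t)|\le\tau$, then the instance is valid.*

When $C$ is known, [1, Alg. 1] uses a single instance with tolerance $C$. It stores every sample and queries a maximizer of $\mathrm{ucb}_t$. The usual optimism argument gives [1, Thm. 5] in the following form.

**Theorem 3.** *Let $\eta=\delta\in(0,1)$. With probability at least $1-\delta$, this algorithm satisfies $R_T\le4\beta(C)\sqrt{T\gamma_T}$.*

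## 4 Known-or-Zero Corruption Setting

Here $C$ is known, but the regret bound should not depend on it if no corruption occurs. Fast-Slow GP-UCB [1, Alg. 2] sets $\eta=\delta/5$. It has a fast instance $F$ with tolerance $0$ and a slow instance $S$ with tolerance $\tau_0$. Round $t$ is as follows:

1. If $\overline{\mathrm{ucb}}^{(F)}_t(x)<\overline{\mathrm{lcb}}^{(S)}_t(x)$ for some $x$, switch permanently to the algorithm of Section 3, giving it all samples collected so far.
2. Otherwise, draw $S$ with probability $p=\min\{1,1/C\}$, and $F$ with probability $1-p$.
3. If $S$ is drawn, query a maximizer $z_t$ of $\mu_t^{(S)}+2w_t^{(S)}$. If $F$ is drawn, query a maximizer of $u_t=\min\{\overline{\mathrm{ucb}}^{(F)}_t,\overline{\mathrm{ucb}}^{(S)}_t\}$. The drawn instance stores the sample.

### 4.1 Analysis

The slow instance selects points using the width $2w_t$, but rules points out using $w_t$. The next lemma, which is deterministic, is the key consequence of this.

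**Lemma 4.** *Let $\mu,w:D\to\mathbb R$ satisfy $|\mu-f|\le w$. Let $z$ maximize $\mu+2w$ over a set $M\subseteq D$ that contains $x^*$. Then every $x\in M$ with $\mu(x)+w(x)\ge\mu(z)-w(z)$ satisfies*

$$
r(x)\le9\,w(z).
$$

The reason is that a surviving point more than three times as uncertain as $z$ would have been selected in place of $z$.

To sum this bound over time, we call an instance *$p$-sampled* if it behaves as follows:

- In round $t$, it either *proposes* a point $z_t$ or makes no proposal, as determined by $\mathcal F_t$.
- It is then drawn with probability $p$, independently of $\mathcal F_t$.
- If it is drawn and has a proposal, then $x_t=z_t$ and it stores the sample. It stores nothing else.

**Lemma 5.** *Consider a $p$-sampled instance with tolerance $\tau_0$, where $pC\le1$. With probability at least $1-3\eta$, the instance is valid and*

$$
\sum_t\sigma_t(z_t)^2\le\frac{8\gamma_T\ln(e/\eta)}{p},
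$$

*where the sum is over all rounds with a proposal, whether or not the proposal is queried.*

Both claims hold because the rounds in which the instance is drawn carry about a $p$-fraction of any predictable sum. For the corruptions, the full sum is bounded and we deduce a bound on the sampled sum. For the variances, we argue in the other direction.

These two lemmas give the guarantee for this setting.

**Theorem 6.** *Let $\delta\in(0,1)$ and $\eta=\delta/5$. With probability at least $1-\delta$, Fast-Slow GP-UCB satisfies $R_T\le22\,\beta(\tau_0)\sqrt{T\gamma_T}$ in the non-corrupted case, and*

$$
R_T\le26\,\beta(\tau_0)\sqrt{(1+C)\,T\gamma_T\ln(e/\eta)}+4\beta(C)\sqrt{T\gamma_T}
$$

*in the corrupted case.*

Substituting $\beta(\cdot)$ and $\tau_0$ yields both bounds of [1, Thm. 9].

## 5 Unknown Corruption Setting

**Algorithm.** For unknown $C$, [1, Alg. 3] uses $L=\lceil\log_2T\rceil$ instances, called layers. Each has tolerance $\tau_0$, and

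$$
\eta=\frac{\delta}{4(1+\log_2T)}. \tag{3}
$$

The multiplier in (2) is then exactly the exploration parameter of [1, Thm. 10]. The potential maximizers of layer $\ell$ are

$$
M_t^{(\ell)}=\Big\{x\in D:\ \overline{\mathrm{ucb}}_t^{(j)}(x)\ge\overline{\mathrm{lcb}}_t^{(j)}(x')\ \text{ for all }x'\in D\text{ and }\ell\le j\le L\Big\}, \tag{4}
$$

so that $M_t^{(1)}\subseteq\dots\subseteq M_t^{(L)}$. This is the recursive definition of [1, Sec. 5], on which the proof there also relies. (The pseudocode in [1] omits the intersection with higher layers when it refreshes the set of the drawn layer.) Round $t$ is as follows:

1. Each layer with $M_t^{(\ell)}\neq\emptyset$ proposes a maximizer $z_t^{(\ell)}$ of $\mu_t^{(\ell)}+2w_t^{(\ell)}$ over $M_t^{(\ell)}$.
2. Draw a layer $A_t$. Layer $\ell\ge2$ has probability $p_\ell=2^{-\ell}$, and layer $1$ has the remaining probability $p_1\ge\frac12$.
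3. If layer $A_t$ has a proposal, query it and store the sample in that layer. Otherwise, query the proposal of the lowest layer that has one (or any point if none does), and store nothing.

In particular, layer $\ell$ is $p_\ell$-sampled.

**Regret bound.** We can now state the main theorem.

**Theorem 7.** *Let $\delta\in(0,1)$, and let $\eta$ be as in (3). For every corruption level $C\ge0$, with probability at least $1-\delta$, the above algorithm satisfies*

$$
R_T\le18\,\beta(\tau_0)\sqrt{T\gamma_T\,\big(L+4(1+C)\ln(e/\eta)\big)}. \tag{5}
$$

*In particular, (1) holds, even with the factor $(1+C)\ln\frac T\delta$ replaced by its square root.*

The proof applies Lemma 4 once in each round. If $m$ is the layer with $2^m\approx1+C$, then round $t$ is charged to the proposal of layer $\max\{A_t,m\}$.

A leading term proportional to $\sqrt C$ already appears in an intermediate bound of [1, App. H], before it is weakened to (1). Relative to that bound, (5) mainly saves logarithmic factors.

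## 6 Conclusion

We have derived all three regret theorems of [1] without analyzing when points are eliminated. A robust instance controls the regret of every point that it still allows through the width at its own proposal, and random sampling makes these widths summable. The argument does not use monotonicity of the confidence bounds or of the sets of potential maximizers over time. It may therefore help with other layered algorithms. We make no claim that the joint dependence of (5) on $C$ and $T$ is optimal.

## References

[1] I. Bogunovic, A. Krause and J. Scarlett. Corruption-tolerant Gaussian process bandit optimization. *AISTATS*, 2020. arXiv:2003.01971.

[2] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[3] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

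[4] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

[5] H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732, 2024.

[6] I. Bogunovic, Z. Li, A. Krause and J. Scarlett. A robust phased elimination algorithm for corruption-tolerant Gaussian process bandits. *NeurIPS*, 2022.

[7] T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

[8] A. Gupta, T. Koren and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.

[9] C.-Y. Wei, C. Dann and J. Zimmert. A model selection approach for corruption robust reinforcement learning. *ALT*, 2022.

[10] J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

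[11] R. Degenne, T. Nedelec, C. Calauzènes and V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*, 2019. arXiv:1810.04088.

[12] H. Zhao, D. Zhou and Q. Gu. Linear contextual bandits with adversarial corruptions. arXiv:2110.12615, 2021.

---

# Supplementary Material

## A Proofs of Lemmas 1 and 2 (Standard GP Bounds)

**Lemma 1.** By the Schur complement formula, adding an input $x$ multiplies $\det(I+K_t)$ by $1+\sigma_t(x)^2$. In particular, $\gamma_n$ is non-decreasing. We have $0\le\sigma_t(x)^2\le k(x,x)\le1$, and $u\le2\ln(1+u)$ on $[0,1]$. Hence $k(x,x)\le4\gamma_1\le4\gamma_T$, and

$$
\sum_{t\text{ stored}}\sigma_t(x_t)^2\le2\ln\prod_{t\text{ stored}}\big(1+\sigma_t(x_t)^2\big)\le4\gamma_T .
$$

The bound on $\sum w_t(x_t)$ follows by Cauchy–Schwarz. ∎

**Lemma 2.** Let $\Phi:\mathcal H_k\to\mathbb R^{n_t}$ evaluate a function at the inputs stored before round $t$. Then $\tilde{\boldsymbol y}_t=\Phi f+\boldsymbol\epsilon+\boldsymbol c$, where $\boldsymbol\epsilon$ and $\boldsymbol c$ collect the stored noise terms and corruptions. Put $G=I+K_t=I+\Phi\Phi^*$ and $V=I+\Phi^*\Phi$.

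From $V\Phi^*=\Phi^*G$ we get $V^{-1}\Phi^*=\Phi^*G^{-1}$ and $V^{-1}=I-\Phi^*G^{-1}\Phi$. Therefore

$$
\sigma_t(x)=\|V^{-1/2}k(x,\cdot)\|_k,\qquad \mu_t-f=V^{-1}(-f+\Phi^*\boldsymbol\epsilon+\Phi^*\boldsymbol c),
$$

and every vector $v$ satisfies

$$
Q(v):=\|V^{-1/2}\Phi^*v\|_k^2=v^\top(I-G^{-1})v\le\|v\|_1^2 .
$$

Since $V\succeq I$, the Cauchy–Schwarz inequality gives

$$
|\mu_t(x)-f(x)|\le\big(B+\sqrt{Q(\boldsymbol\epsilon)}+\|\boldsymbol c\|_1\big)\,\sigma_t(x)\quad\text{for all }x\in D. \tag{6}
$$

To bound $Q(\boldsymbol\epsilon)$, let $Z_t=(\det G)^{-1/2}\exp\big(Q(\boldsymbol\epsilon)/(2\sigma^2)\big)$. This is the ratio of the densities of $\mathcal N(0,\sigma^2G)$ and $\mathcal N(0,\sigma^2I)$ at $\boldsymbol\epsilon$.

If round $t$ is not stored, then $Z_{t+1}=Z_t$. If it is stored, then $G$ is the leading block of its successor $G'$, so $Z_{t+1}=Z_t\,q(\epsilon_t)/\varphi(\epsilon_t)$. Here $\varphi$ is the density of $\epsilon_t$, and $q$ is the conditional density of the last coordinate of $\mathcal N(0,\sigma^2G')$ given that the others equal $\boldsymbol\epsilon$. Since $q$ is determined before $\epsilon_t$ is drawn, the factor $q(\epsilon_t)/\varphi(\epsilon_t)$ has conditional mean $\int q=1$.

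Thus $(Z_t)$ is a nonnegative martingale with $Z_1=1$. Ville's inequality states that such a process stays below $1/\eta$ at all times with probability at least $1-\eta$. On this event, $Q(\boldsymbol\epsilon)\le2\sigma^2(\gamma_{n_t}+\ln(1/\eta))$ for every $t$, and (6) proves the lemma. ∎

## B Proof of Theorem 3 (Regret Bound with Known Corruption)

By Lemma 2, the instance is valid with probability at least $1-\eta$. In that case,

$$
r(x_t)\le\mathrm{ucb}_t(x^*)-f(x_t)\le\mathrm{ucb}_t(x_t)-f(x_t)\le2w_t(x_t), \tag{7}
$$

and Lemma 1 bounds the sum by $4\beta(C)\sqrt{T\gamma_T}$. ∎

## C Proof of Lemma 4 (Regret of a Surviving Point)

We have $\mu(x)+2w(x)\le\mu(z)+2w(z)$ and $\mu(x)+w(x)\ge\mu(z)-w(z)$. Subtracting gives $w(x)\le3w(z)$. Hence

$$
\begin{aligned}
f(x)&\ge\big(\mu(x)+w(x)\big)-2w(x)\ge\mu(z)-7w(z),\\
f(x^*)&\le\mu(x^*)+2w(x^*)\le\mu(z)+2w(z),
\end{aligned}
$$

and so $r(x)\le9w(z)$. ∎

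The factor $2$ in the selection rule is the choice $\alpha=2$ of [1]. For any $\alpha>1$, the same steps give the constant $(\alpha+1)^2/(\alpha-1)$ in place of $9$.

## D Proof of Lemma 5 (Guarantees for a Sampled Instance)

We use the standard multiplicative Chernoff argument. Let $I_t$ indicate that the instance is drawn in round $t$. Given $\mathcal F_t$-measurable variables $a_t\in[0,b]$, put $X=\sum_tI_ta_t$ and $Y=p\sum_ta_t$. On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$, so

$$
\mathbb E\big[e^{I_ta_t/b}\mid\mathcal F_t\big]\le e^{2pa_t/b},\qquad
\mathbb E\big[e^{-I_ta_t/b}\mid\mathcal F_t\big]\le e^{-pa_t/(2b)} .
$$

By iterated conditioning, $e^{(X-2Y)/b}$ and $e^{(Y/2-X)/b}$ have mean at most $1$. By Markov's inequality, each of the bounds

$$
X\le2Y+b\ln(1/\eta),\qquad Y\le2X+2b\ln(1/\eta)
$$

fails with probability at most $\eta$. We use each of them once.

- Take $a_t=\sup_x|c_t(x)|$ and $b=B_0$. Then $Y\le pC\le1$, so the first bound shows that the stored corruption is at most $X\le\tau_0$. By Lemma 2, the instance is then valid, except with a further probability $\eta$.
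- Take $a_t=\sigma_t(z_t)^2$, or $0$ if there is no proposal, and $b=4\gamma_T$. Lemma 1 gives $a_t\le b$ and $X\le4\gamma_T$, so the second bound yields $Y\le8\gamma_T\ln(e/\eta)$.

A union bound over the three failure events completes the proof. ∎

## E Proof of Theorem 6 (Regret Bound in the Known-or-Zero Setting)

After a switch, let the draws continue without effect and let $S$ make no proposals. Then $S$ is $p$-sampled, with $pC\le1$ and $1/p\le1+C$. We regard the instance of Section 3 as storing every sample from round $1$.

Apply Lemma 5 to $S$, and Lemma 2 to the other two instances. All the conclusions hold with probability at least $1-5\eta=1-\delta$, and we work on this event.

**Corrupted case.** Consider a round before the switch. We have $u_t\ge\overline{\mathrm{lcb}}_t^{(S)}$ on $D$, because $S$ is valid and the test in Step 1 did not trigger. If $F$ is drawn, then

$$
\mathrm{ucb}_t^{(S)}(x_t)\ge u_t(x_t)\ge u_t(z_t)\ge\mathrm{lcb}_t^{(S)}(z_t).
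$$

If $S$ is drawn, then $x_t=z_t$ and the inequality between the outer terms is trivial. In both cases, Lemma 4 with $M=D$ gives

$$
r(x_t)\le9w_t^{(S)}(z_t). \tag{8}
$$

By Cauchy–Schwarz and Lemma 5, these rounds contribute at most $9\beta(\tau_0)\sqrt{8(1+C)T\gamma_T\ln(e/\eta)}$, and $9\sqrt8<26$. By (7) and Lemma 1, the remaining rounds contribute at most $4\beta(C)\sqrt{T\gamma_T}$.

**Non-corrupted case.** Now $F$ is also valid, so no switch occurs. When $F$ is drawn, we have $f(x^*)\le u_t(x^*)\le u_t(x_t)\le\mathrm{ucb}_t^{(F)}(x_t)$, and so $r(x_t)\le2w_t^{(F)}(x_t)$. When $S$ is drawn, (8) holds with $z_t=x_t$. Applying Lemma 1 to each instance gives $R_T\le(4+18)\beta(\tau_0)\sqrt{T\gamma_T}$. ∎

## F Proof of Theorem 7 (Regret Bound with Unknown $C$)

By Lemma 1, $|f(x)|\le B\sqrt{k(x,x)}\le2B\sqrt{\gamma_T}$. Thus $R_T\le4BT\sqrt{\gamma_T}$, which proves (5) when $1+C\ge T$.

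Otherwise, let $m$ be the integer with $1+C<2^m\le2(1+C)$. Then $1\le m\le L$ and $1/p_m\le2(1+C)$. Every layer $\ell\ge m$ has $p_\ell C\le1$ (if $\ell=1$, then $C<1$). The conclusions of Lemma 5 therefore hold for all these layers with probability at least $1-3L\eta\ge1-\delta$. We work on this event.

Fix $\ell\ge m$. Since layers $\ell,\dots,L$ are valid, $x^*\in M_t^{(\ell)}$, so layer $\ell$ makes a proposal in every round. By (4), every $x\in M_t^{(\ell)}$ has $\mathrm{ucb}_t^{(\ell)}(x)\ge\mathrm{lcb}_t^{(\ell)}(z_t^{(\ell)})$. Lemma 4 gives

$$
r(x)\le9\beta(\tau_0)\,\sigma_t^{(\ell)}(z_t^{(\ell)})\quad\text{for all }x\in M_t^{(\ell)}. \tag{9}
$$

If $A_t\le m$, then $x_t$ is the proposal of a layer $j\le m$, so $x_t\in M_t^{(m)}$ and we use (9) with $\ell=m$. If $A_t>m$, then layer $A_t$ queries and stores its own proposal, and we use (9) with $\ell=A_t$. Summing the squares,

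$$
\frac{\sum_t r(x_t)^2}{81\,\beta(\tau_0)^2}
\le\sum_{t=1}^T\sigma_t^{(m)}(z_t^{(m)})^2+\sum_{\ell>m}\ \sum_{t:A_t=\ell}\sigma_t^{(\ell)}(x_t)^2
\le16(1+C)\gamma_T\ln(e/\eta)+4L\gamma_T ,
$$

by Lemma 5 for the first sum and Lemma 1 for the second. Since $R_T^2\le T\sum_tr(x_t)^2$, this proves (5).

Finally, (3) gives $L+4(1+C)\ln(e/\eta)=\mathcal O\big((1+C)\ln\frac T\delta\big)$ and

$$
\beta(\tau_0)=\mathcal O\Big(B+B_0\ln\tfrac{\log T}{\delta}+\sqrt{\ln\tfrac{\log T}{\delta}}+\sqrt{\gamma_T}\Big).
$$

Substituting into (5) yields (1) with $\sqrt{(1+C)\ln(T/\delta)}$ as the leading factor. As $(1+C)\ln(T/\delta)\ge1$, the bound (1) itself follows. ∎
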